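# Explaining Treatment Effects with Redundant Covariates: The Collinear Limit of the Hoeffding Functional Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hoeffding functional decomposition (HFD) explains a treatment effect, or a causal forest, through main effects and interactions defined under the joint distribution of the covariates. However, the decomposition is not unique when some covariates determine the others, and it is unclear how it shares the effect among covariates close to this situation. We show that it has a canonical limit. For densities within a constant factor of a Gaussian, the components of a smooth function are bounded uniformly over all correlation matrices. When the covariates concentrate near a subspace of dimension $r$, these components approach those of an explicit tangent model with interactions of order at most $r$. For $r=1$, the main effects converge to integrated gradients. For tree ensembles with equicorrelated covariates, each jump along the diagonal is shared according to the Shapley value. Finally, with $r$ latent factors and noise level $\varepsilon$, the HFD amplifies squared errors by a factor of exact order $\varepsilon^{-2r}$, and it can be consistently estimated if and only if $n\varepsilon^{2r}\to\infty$.

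## 1 INTRODUCTION

Candidate modifiers of a treatment effect are often several measurements of a few underlying traits. The HFD is attractive in this setting because its orthogonality constraints use the joint distribution of the covariates. Patinier, Bénard and Törnqvist (2026) use it in CausalTreeHFD to explain causal forests. In a bivariate Gaussian example, they observe that the interaction disappears as the correlation $\rho$ tends to one, so that the main effects carry all the heterogeneity.

This observation raises a further question: which covariate gets the credit? At $\rho=1$, any centered function of $X_1$ can be moved to $X_2$ without violating a constraint. As $\rho\to1$, the main effects could therefore diverge, or depend on how the limit is approached. Our objective is to determine what happens, for any number of covariates and any pattern of linear redundancy.

### 1.1 Related Work

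Two lines of work are relevant: the theory of the HFD with dependent covariates, and explanations built from derivatives.

The HFD for dependent covariates is due to Stone (1994) and Hooker (2007). Chastaing et al. (2012) bound its components under a lower bound on the density, and Il Idrissi et al. (2025) use a condition on angles between subspaces. Ferrere et al. (2026) construct Riesz bases for densities bounded above and below. For two covariates with maximal correlation $\varrho$, they also find the stability constant $1/(1-\varrho)$. Rahman (2014) computes decompositions for nonsingular Gaussian covariates with Hermite polynomials.

The closest work is by Kuskova et al. (2026). They show that the density condition fails for every correlated Gaussian pair, and that the angle condition can fail from $\rho=1/2$. For three covariates with one correlated pair, they compute how the top interaction of certain products vanishes as $\rho\to1$. They leave the full decomposition and general correlation matrices open. To our knowledge, no general limit has been identified for the components that do not vanish.

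The second line of work integrates derivatives. Integrated gradients (Sundararajan et al., 2017) are the values of Aumann and Shapley (1974) along a path, and Merrill et al. (2019) extend them axiomatically to the jumps of tree ensembles. Accumulated local effects (Apley and Zhu, 2020) integrate conditional means of mixed derivatives, and were proposed as an alternative to the HFD. For independent covariates, mixed derivatives bound interaction variances (Roustant et al., 2014).

### 1.2 Contributions

We first prove two stability inequalities with explicit dependence on the correlation matrix. One of them extends derivative bounds to dependent covariates, with a constant that does not deteriorate under collinearity. Next, we identify the collinear limit of the HFD, for smooth functions and for forests. With one latent factor, the limiting attribution rules are known ones, and the new fact is that hierarchical orthogonality alone produces them. Finally, we find the sample size required to estimate the HFD in factor models. Its exponent grows with the number of factors, and this can happen even for a main effect.

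## 2 CONSTRUCTIONS

### 2.1 Background Definitions

We observe covariates $X\in\mathbb R^p$, a treatment $W\in\{0,1\}$ and an outcome $Y=Y(W)$. The treatment effect is $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$. For $J\subseteq[p]=\{1,\dots,p\}$, we write $x_J$ for a subvector, $\Sigma_J$ for a principal submatrix, and $\partial_J=\prod_{j\in J}\partial_j$.

**Assumption 1.** There are a positive definite correlation matrix $\Sigma$ and a constant $\kappa\ge1$ such that the density $f$ of $X$ satisfies $\kappa^{-1}\phi\le f\le\kappa\phi$, where $\phi$ is the density of $\mathcal N(0,\Sigma)$.

The norm $\|\cdot\|$ and the inner product $\langle\cdot,\cdot\rangle$ are those of $L^2(\phi)$. This norm agrees with that of $L^2(f)$ up to a factor $\sqrt\kappa$.

**Definition 1 (HFD).** An HFD of $g\in L^2$ is a decomposition $g(x)=\sum_{J\subseteq[p]}g^{(J)}(x_J)$ into square-integrable terms such that $\mathbb E[g^{(J)}(X_J)\mid X_I]=0$ whenever $I\subsetneq J$.

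The HFD is unchanged by strictly monotone transformations of the covariates. Assumption 1 therefore covers Gaussian copulas with arbitrary continuous marginals. With $\Sigma=I$, it also covers the usual setting of a density bounded above and below on a cube.

A tree is constant on the cells of the Cartesian partition obtained by extending its splits. Its *discretized HFD* is its HFD as a function of the $p$ interval indices. This decomposition exists and is unique when all cells have positive probability, and it is the population target of CausalTreeHFD (Bénard, 2025; Patinier et al., 2026, Theorem 3).

We measure redundancy by
$$
\theta_{j,J}=(\Sigma_J^{-1})_{jj},\qquad h_J=\det(\Sigma_J)\prod_{j\in J}\theta_{j,J},
$$
with $h_\emptyset=\det\Sigma_\emptyset=1$. Hadamard's inequality gives $h_J\ge1$ and $\det\Sigma_J\le1$. For a pair, $h_J=1/(1-\rho^2)$ is the usual variance inflation factor. In general, $\frac12\log h_J$ is the dual total correlation (Han, 1978) of $\mathcal N(0,\Sigma_J)$.

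We call $g$ *regular* if every $\partial_Jg$ exists, in any order of differentiation, and is continuous, and if for some $m\ge0$
$$
N_m(g)=\max_{J\subseteq[p]}\ \sup_x\frac{|\partial_Jg(x)|}{(1+|x|)^m}<\infty .
$$

### 2.2 Tangent Models

Let $M$ be a linear subspace of $\mathbb R^p$ of dimension $r$. A set $J$ is *free* if $x\mapsto x_J$ maps $M$ onto $\mathbb R^J$, and *redundant* otherwise. Free sets have at most $r$ elements, and their subsets are free. For each free $J$, we fix a linear map $L_J:\mathbb R^J\to M$ with $(L_Ju)_J=u$.

**Definition 2 (Tangent model).** The tangent model of a regular function $\tau$ along $M$ is the regular function $\tau_M$ such that

- $\partial_J\tau_M=\partial_J\tau$ on $M$ for every free $J$, including $J=\emptyset$;
- $\partial_J\tau_M=0$ on $\mathbb R^p$ for every redundant $J$.

Lemma 2 in the appendix shows that $\tau_M$ exists, is unique, and is computed as follows.

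> **Algorithm 1: Tangent model**
>
> 1. Set $e\leftarrow\tau$.
> 2. For each free $J$, in order of decreasing size, set
> $$A_J(x_J)=\int_0^{x_J}(\partial_Je)(L_Ju)\,du,\qquad e\leftarrow e-A_J .$$
> The integral is oriented in each coordinate, and $A_\emptyset=e(0)$.
> 3. Return $\tau_M=\sum_{J\text{ free}}A_J$.

## 3 THEORETICAL PROPERTIES

We first control the HFD uniformly in $\Sigma$, and then derive its limits and the cost of estimating it. All proofs are in Appendix A.

### 3.1 Stability of the HFD

**Theorem 1.** Under Assumption 1, every $g\in L^2$ has a unique HFD. There is a constant $C$, depending only on $p$ and $\kappa$, such that for all $J\subseteq[p]$,
$$
\|g^{(J)}\|\le C\sqrt{h_{[p]}/h_J}\;\|g\|, \tag{1}
$$
and, if $g$ is regular,
$$
\|g^{(J)}\|\le \frac{C}{\sqrt{h_J}}\sum_{K\supseteq J}\sqrt{\det\Sigma_K}\;\|\partial_Kg\|. \tag{2}
$$

Applied to the error of an estimate of $\tau$, inequality (1) bounds the error of its explanation. Inequality (2) shows that the components of a regular function stay bounded, however collinear the covariates are. Moreover, derivatives along nearly redundant sets receive small weights. This is the source of the next result.

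### 3.2 Collinear Limit for Smooth Effects

**Theorem 2.** Let Assumption 1 hold, let $M$ be a subspace, and set $\eta^2=\mathbb E[\operatorname{dist}(X,M)^2]$. For every regular $\tau$ and every $J\subseteq[p]$,
$$
\|\tau^{(J)}-\tau_M^{(J)}\|\le C\,N_m(\tau)\,\eta,
$$
where $C$ depends only on $p$, $M$, $m$ and $\kappa$. The components $\tau_M^{(J)}$ vanish for redundant $J$, and depend on $f$ only through its marginals on free sets.

The bound does not depend on the shape of the noise around $M$, which may have very different scales in different directions.

**Corollary 1.** Let $\tau$ be regular.

(i) Let $X\sim\mathcal N(0,\Sigma)$, and let $\Sigma$ tend to a singular correlation matrix $\Sigma_0$ with range $M$. If $J$ is redundant, then $\|\tau^{(J)}\|\to0$. If $J$ is free, then $\tau^{(J)}$ converges in $L^2$ on compact subsets of $\mathbb R^J$, to a limit that depends only on $\tau$ and $\Sigma_0$.

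(ii) Let Assumption 1 hold, let $M$ be the diagonal $\{(t,\dots,t):t\in\mathbb R\}$, and define
$$
\mathrm{IG}_j(s)=\int_0^s\partial_j\tau(t,\dots,t)\,dt .
$$
Then
$$
\big\|\tau^{(j)}-\mathrm{IG}_j+\mathbb E[\mathrm{IG}_j(X_j)]\big\|\le C\,N_m(\tau)\,\eta .
$$
If all correlations in $\Sigma$ equal $\rho\in[0,1)$, then also $\|\tau^{(J)}\|\le C\,N_m(\tau)(1-\rho)^{|J|/2}$ for $|J|\ge2$.

The quantity $\mathrm{IG}_j(s)$ is the integrated gradient at $(s,\dots,s)$ with baseline zero. After smooth monotone changes of variables that preserve regularity, the same statement gives integrated gradients along a monotone curve near which the data lie.

### 3.3 Collinear Limit for Causal Forests

Forests are not regular, but their jumps play the role of derivatives. Let $T$ be constant on the cells of a finite Cartesian partition, as are trees, additive causal forests and standard causal forests. For $t\in\mathbb R$ and $S\subseteq[p]$, let $v_t(S)$ be the value of $T$ when the coordinates in $S$ are just above $t$ and the others are just below $t$.

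The Shapley value $\mathrm{Sh}_j(v_t)$ is the mean increment of $v_t$ when $j$ arrives in a uniformly random ordering. It vanishes unless $t$ is a threshold of the partition. We set
$$
G_j(s)=\sum_t\mathrm{Sh}_j(v_t)\,\big(\mathbf 1\{s>t\}-\mathbb P(X_j>t)\big).
$$

**Theorem 3.** Let $X$ be centered Gaussian with unit variances and common correlation $\rho$, and let $T$ be fixed. As $\rho\to1$,
$$
\|T^{(j)}-G_j\|\to0\quad\text{for all }j,\qquad \|T^{(J)}\|\to0\quad\text{for }|J|\ge2 .
$$
The same limits hold for the discretized HFD on any fixed finite Cartesian partition on whose cells $T$ is constant.

Since $G_j$ is linear in $T$, the second statement applies to the average over trees targeted by CausalTreeHFD. In the limit, a jump at a threshold used by only one covariate is credited entirely to that covariate.

### 3.4 Required Sample Size

The limit in Theorem 2 involves derivatives transverse to $M$, about which the data carry little information. We quantify this in a factor model.

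**Specification 1.** The covariates satisfy $X\sim\mathcal N(0,(1-\varepsilon^2)\Sigma_0+\varepsilon^2I)$, with $0<\varepsilon\le1$. Here $\Sigma_0$ is a fixed correlation matrix of rank $r$, whose kernel contains a vector $w$ with no zero coordinate. Thus every covariate is determined by the others at $\varepsilon=0$.

**Specification 2.** We observe $n$ independent copies of $(X,W,Y)$, where $Y=m_0(X)+W\tau(X)+\zeta$. The variables $X$, $W\sim\mathrm{Bernoulli}(1/2)$ and $\zeta\sim\mathcal N(0,1)$ are independent, and the law of $X$ is known. The unknown functions satisfy $|m_0|\le1$, and all partial derivatives of $\tau$ of order $0$ to $p+1$ are continuous and bounded by one in absolute value.

**Theorem 4.** Let Specification 1 hold.

(i) There are constants $c,C>0$ such that, for all small $\varepsilon$,
$$
c\,\varepsilon^{-2r}\le\sup_{g\ne0}\max_J\frac{\|g^{(J)}\|^2}{\|g\|^2}\le C\,\varepsilon^{-2r}.
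$$

(ii) Under Specification 2 with $\varepsilon=\varepsilon_n$,
$$
\inf_{(\hat\tau_J)}\ \sup_{m_0,\tau}\ \mathbb E\sum_J\|\hat\tau_J-\tau^{(J)}\|^2\to0
\quad\Longleftrightarrow\quad n\varepsilon_n^{2r}\to\infty .
$$
In contrast, $\tau$ itself can be estimated uniformly consistently in $\|\cdot\|$ for every sequence $\varepsilon_n$.

(iii) For every $r\ge1$, there is such a matrix $\Sigma_0$, with $p=r+1$, for which (i) and (ii) remain true when only the main effect $J=\{1\}$ is considered.

The ratio in (i) plays the role of the unspecified constant $K_1$ in Theorem 5 of Patinier et al. (2026). For comparison, the variance inflation of a linear regression coefficient in this model is at most $\varepsilon^{-2}$, whatever the number of factors.

## 4 EXAMPLES

We illustrate the results with exact calculations for Gaussian covariates.

### 4.1 Polynomial Effects

For $\tau=x_1x_2/2$, as in Experiment B of Patinier et al. (2026), the main effect of $X_1$ is $\rho(x_1^2-1)/(2+2\rho^2)$. It tends to $(x_1^2-1)/4$, the centered integrated gradient.

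The credit need not be shared equally. For $\tau=x_1^2x_2$, solving the orthogonality constraints in the Hermite basis gives
$$
\tau^{(1)}=\frac{\rho-\rho^5}{1-\rho^6}(x_1^3-3x_1)+2\rho x_1,\qquad
\tau^{(2)}=\frac{\rho^2-\rho^4}{1-\rho^6}(x_2^3-3x_2)+x_2 .
$$
These tend to $2x_1^3/3$ and $x_2^3/3$, as Corollary 1 predicts.

For any $\Sigma$, the polynomial $u=(-1)^p\partial_{[p]}\phi/\phi$ is a pure interaction of order $p$. It satisfies $\partial_{[p]}u=\|u\|^2=\operatorname{per}(\Sigma^{-1})$, where $\operatorname{per}$ is the permanent. Hence the top component of $x_1\cdots x_p$ is $u/\operatorname{per}(\Sigma^{-1})$, with variance $1/\operatorname{per}(\Sigma^{-1})$. This extends the calculation of Kuskova et al. (2026) to all correlation matrices. It also shows that (2) is attained for $J=[p]$, up to a constant independent of $\Sigma$.

### 4.2 Step Effects

For $\tau=\mathbf 1\{x_1>0,\,x_2>a\}$ and $\rho\to1$, Theorem 3 gives half of the credit to each covariate when $a=0$. It gives all the credit to $X_2$ for any fixed $a>0$, and all of it to $X_1$ for any fixed $a<0$.

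Oblique splits behave differently. For $p=2$, the linear regression of $\operatorname{sign}(x_1-x_2)$ on $X$ is $(x_1-x_2)/\sqrt{\pi(1-\rho)}$. Its two terms are the linear parts of the main effects, whose variances therefore diverge. Boundedness of $\tau$ alone does not ensure a limit.

### 4.3 Covariates with a Nearly Constant Sum

Let $p=3$, with common correlation $\rho=-(1-\varepsilon^2)/2$, and let $\ell=x_1+x_2+x_3$. Then $M=\{\ell=0\}$ and $r=2$. The tangent model of $x_1x_2x_3$ is $x_1x_2x_3-\ell^3/6$, a sum of bivariate functions.

The function $\ell^2$ has squared norm $27\varepsilon^4$. Nevertheless, its main effects are
$$
\Big(1+\frac{4\rho}{1+\rho^2}\Big)(x_j^2-1)\ \longrightarrow\ -\tfrac35(x_j^2-1).
$$
An error that is almost invisible on the data can thus change every main effect by a fixed amount.

## 5 CONCLUSION

As covariates become redundant, the HFD of a smooth effect is determined by its mixed derivatives on the limiting subspace. With one latent factor, it reduces to integrated gradients, and to Shapley values at the jumps of a forest. The corresponding statistical cost is a sample size much larger than $\varepsilon^{-2r}$, so an accurate estimate of the treatment effect does not by itself certify its explanation.

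**Limitations.** The constants are not optimized in $p$. Curved supports are covered only when transformations of the individual covariates flatten them. Inequality (1) is proved sharp for factor models with one noise scale, but not for every family of matrices. Theorem 3 holds the fitted forest fixed, and the upper bound in Theorem 4(ii) uses a known covariate distribution.

# Supplementary Materials

## A Proofs of Theorems

Let $V_J\subseteq L^2$ be the space of functions of $x_J$, and let $V_J^-$ be the closure of $\sum_{I\subsetneq J}V_I$. These spaces are the same for $f$ and $\phi$. Let $H_J$ be the orthogonal complement of $V_J^-$ in $V_J$ for the inner product of $L^2(f)$, and let $Q_J:V_J\to H_J$ be the corresponding orthogonal projection. Then $\|Q_Jv\|\le\kappa\|v\|$, and an HFD is a decomposition with $g^{(J)}\in H_J$.

### A.1 Proof of Theorem 1

Suppose that $g=\sum_Kg_K$ with $g_K\in H_K$. Applying the operator $R_J$ of Lemma 1 below gives
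$$
g_J=R_Jg-\sum_{K\supsetneq J}R_Jg_K .
$$
By Lemma 1(b),
$$
\sqrt{h_J}\,\|g_J\|\le\sqrt{h_J}\,\|R_Jg\|+c_0\sum_{K\supsetneq J}\sqrt{h_K}\,\|g_K\|.
$$
Downward induction on $J$ yields
$$
\sqrt{h_J}\,\|g_J\|\le C\sum_{K\supseteq J}\sqrt{h_K}\,\|R_Kg\|,
$$
with $C$ depending only on $p$ and $\kappa$. Since $g\in V_{[p]}$, Lemma 1(b) now gives (1), and Lemma 1(c) gives (2).

Inequality (1) implies uniqueness, and shows that $\sum_JH_J$ is closed. As $V_J=H_J+V_J^-$, upward induction shows that this closed space contains every $V_J$. This proves existence. ∎

The marginals of $f$ also satisfy Assumption 1. By uniqueness, the HFD of $g\in V_K$ is therefore its HFD under the law of $X_K$, and $g^{(J)}=0$ for $J\not\subseteq K$. We refer to this fact as *sparsity*.

**Lemma 1.** Let $c_0=\kappa\sqrt{2^pp!}$. There are linear maps $R_J:L^2\to H_J$ with the following properties.

(a) If $g\in V_J$, then $R_Jg=Q_Jg$. If $g\in V_K$ and $J\not\subseteq K$, then $R_Jg=0$.

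(b) If $g\in V_K$ and $J\subseteq K$, then $\sqrt{h_J}\,\|R_Jg\|\le c_0\sqrt{h_K}\,\|g\|$.

(c) If $g$ is regular, then $\sqrt{h_J}\,\|R_Jg\|\le\kappa\sqrt{\det\Sigma_J}\,\|\partial_Jg\|$.

The map $R_J$ is a weak form of the accumulated local effect of Apley and Zhu (2020), computed under $\phi$ and followed by $Q_J$. The polynomial splitting in Step 1 is a Gaussian form of Fischer's decomposition (see Shapiro, 1989).

*Proof.* **Step 1: adjoint operators.** Let $\phi_K$ be the density of $\mathcal N(0,\Sigma_K)$. For $I\subseteq K$ and a polynomial $F(x_K)$, set
$$
\delta_I^KF=(-1)^{|I|}\,\partial_I(\phi_KF)/\phi_K .
$$
The operator $\delta_I^K$ is the product over $j\in I$ of the commuting operators $\delta_j^K=(\Sigma_K^{-1}x_K)_j-\partial_j$. Each $\delta_j^K$ is adjoint to $\partial_j$ in $L^2(\phi_K)$, and $\partial_j\delta_j^K=\delta_j^K\partial_j+\theta_{j,K}$. Hence
$$
\|\delta_j^KF\|^2=\|\partial_jF\|^2+\theta_{j,K}\|F\|^2 .
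$$
Iterating, we obtain for $I\subseteq J$ and polynomials $F(x_J)$
$$
\|\delta^J_{J\setminus I}F\|\le\|\delta_J^JF\|\prod_{j\in I}\theta_{j,J}^{-1/2}. \tag{3}
$$
In particular, $\delta_J^J$ is injective.

Let $\mathcal P_N^J$ be the space of polynomials in $x_J$ of degree at most $N$. The adjoint of $\partial_J:\mathcal P^J_N\to\mathcal P^J_{N-|J|}$ is $\delta_J^J$, so
$$
\mathcal P_N^J=\ker\partial_J\oplus\delta_J^J\,\mathcal P^J_{N-|J|}. \tag{4}
$$
The kernel is spanned by monomials that omit a variable of $J$, and thus lies in $V_J^-$. Each $\delta_J^JF$ is orthogonal to $V_J^-$ in $L^2(\phi)$, because $\partial_J(\phi_JF)$ integrates to zero in every variable of $J$. Polynomials are dense in $V_J$. Therefore the functions $\delta_J^JF$ are dense in $H_J^0$, the orthogonal complement of $V_J^-$ in $V_J$ under $\phi$.

**Step 2: comparison of marginals.** We claim that, for $J\subseteq K$ and polynomials $F(x_J)$,
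$$
\|\delta_J^KF\|\le\sqrt{2^pp!\,h_K/h_J}\;\|\delta_J^JF\|. \tag{5}
$$
Assume $K\ne J$. The ratio $\psi=\phi_K/\phi_J$ is a conditional Gaussian density, with mean $\Lambda x_J$ and covariance $\Gamma$, say. Under $\phi$, the residual $\xi=x_{K\setminus J}-\Lambda x_J$ is independent of $x_J$. With $D=\Lambda^\top\Gamma^{-1}\Lambda$, block inversion gives
$$
D_{jj}=\theta_{j,K}-\theta_{j,J},\qquad(\Gamma^{-1})_{kk}=\theta_{k,K},\qquad\det\Sigma_K=\det\Sigma_J\,\det\Gamma .
$$
For $u\in\mathbb R^J$, let
$$
\mathcal E_u=\frac{\psi(x_J-u,\,x_{K\setminus J})}{\psi(x_J,\,x_{K\setminus J})}=\exp\big(-u^\top\Lambda^\top\Gamma^{-1}\xi-\tfrac12u^\top Du\big).
$$
Then $\langle\mathcal E_u,\mathcal E_v\rangle=\exp(u^\top Dv)$. Differentiating at $u=v=0$ shows that $S_I=(-1)^{|I|}\partial_I\psi/\psi$ depends only on $\xi$, and that
$$
\|S_I\|^2=\operatorname{per}(D_I)\le p!\prod_{j\in I}D_{jj}\qquad(I\subseteq J).
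$$
Leibniz's rule gives $\delta_J^KF=\sum_{I\subseteq J}S_I\,\delta^J_{J\setminus I}F$. Using independence, (3), and $1+\sqrt a\le\sqrt{2(1+a)}$, we get
$$
\|\delta_J^KF\|\le\sqrt{p!}\prod_{j\in J}\Big(1+\sqrt{D_{jj}/\theta_{j,J}}\Big)\|\delta_J^JF\|
\le\sqrt{2^pp!}\prod_{j\in J}\sqrt{\theta_{j,K}/\theta_{j,J}}\;\|\delta_J^JF\|.
$$
Finally, Hadamard's inequality for $\Gamma^{-1}$ gives
$$
\frac{h_K}{h_J}=\det\Gamma\prod_{k\in K\setminus J}(\Gamma^{-1})_{kk}\prod_{j\in J}\frac{\theta_{j,K}}{\theta_{j,J}}\ \ge\ \prod_{j\in J}\frac{\theta_{j,K}}{\theta_{j,J}} .
$$
This proves (5).

**Step 3: definition of $R_J$.** By (5) with $K=[p]$ and the Riesz representation theorem, each $g\in L^2$ determines a unique $R_J^0g\in H_J^0$ such that
$$
\langle R_J^0g,\delta_J^JF\rangle=(-1)^{|J|}\int g\,\partial_J(\phi F)\,dx \tag{6}
$$
for all polynomials $F(x_J)$. Set $R_J=Q_JR_J^0$.

Let $g\in V_K$. If some $j\in J$ is not in $K$, integrating in $x_j$ shows that (6) vanishes. If $J\subseteq K$, integrating out the variables outside $K$ shows that (6) equals $\langle g,\delta_J^KF\rangle$, and (5) gives (b). When $K=J$, this identity says that $g-R_J^0g\in V_J^-$, which completes (a).

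For regular $g$, integration by parts turns (6) into $\langle\partial_Jg,F\rangle$. Then (3) with $I=J$ gives $\|R_J^0g\|\le\|\partial_Jg\|\prod_{j\in J}\theta_{j,J}^{-1/2}$, which implies (c). ∎

### A.2 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $e=\tau-\tau_M$ and $d(x)=\operatorname{dist}(x,M)$, so that $\|d\|^2\le\kappa\eta^2$. By Lemma 2 below, $N_{m'}(e)\le CN_m(\tau)$ for some $m'$ depending only on $m$ and $p$. The moments of $\phi$ are bounded uniformly over correlation matrices. By (2), it suffices to show that
$$
\sqrt{\det\Sigma_K}\,\|\partial_Ke\|\le CN_m(\tau)\,\eta\qquad\text{for every }K .
$$

If $K$ is redundant, some unit vector $v\in M^\perp$ is supported in $K$. The smallest eigenvalue of $\Sigma_K$ is then at most $v^\top\Sigma v\le\|d\|^2$, and the others are at most $p$. Thus $\det\Sigma_K\le C\eta^2$, while $\|\partial_Ke\|\le CN_m(\tau)$.

If $K$ is free, let $P$ be the orthogonal projection onto $M$, and set $x'=Px+L_K(x-Px)_K$. Then $x'\in M$, $x'_K=x_K$ and $|x-x'|\le Cd(x)$. Since $\partial_Ke(x')=0$, the mean value theorem in the variables outside $K$ gives
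$$
|\partial_Ke(x)|\le CN_m(\tau)\,d(x)\,(1+|x|)^{m'}.
$$
We conclude by the Cauchy–Schwarz inequality, the Gaussian moment bound $\|d^2\|\le\sqrt3\,\|d\|^2$, and $\det\Sigma_K\le1$.

The last statement follows from sparsity, since $\tau_M$ is a sum of functions of free sets. ∎

**Lemma 2.** Algorithm 1 returns the unique function satisfying Definition 2. Moreover, $N_{m'}(\tau_M)\le CN_m(\tau)$, with $m'$ depending only on $m$ and $p$.

*Proof.* Each step preserves regularity and increases the growth exponent by at most $p$, which gives the bound. A redundant set $J$ is contained in no free set, so $\partial_J\tau_M=0$.

We show by induction that $\partial_Je=0$ on $M$ after step $J$. Later steps preserve this property, because they subtract functions that omit a variable of $J$. Consider $e$ just before step $J$, and let $v\in M$ satisfy $v_J=0$. If $v_k\ne0$, then $J\cup\{k\}$ is free, so $\partial_k\partial_Je=0$ on $M$ by induction. Therefore the restriction of $\partial_Je$ to $M$ is constant in the direction $v$. For $x\in M$, it follows that
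$$
\partial_Je(x)=(\partial_Je)(L_Jx_J)=\partial_JA_J(x_J).
$$
Subtracting $A_J$ completes the induction.

For uniqueness, let $u$ be the difference of two solutions. We show by downward induction that $\partial_Ju=0$ everywhere. This holds by definition for redundant $J$. If $J$ is free, the induction hypothesis shows that $\partial_Ju$ depends only on $x_J$. It vanishes on $M$, which projects onto $\mathbb R^J$, and so it vanishes everywhere. The case $J=\emptyset$ gives $u=0$. ∎

*Proof of Corollary 1.* (i) Here $\eta\to0$. By Theorem 2, it suffices to prove convergence of the components of each $A_K$ under $\mathcal N(0,\Sigma_K)$, for free $K$. The limit $(\Sigma_0)_K$ is nonsingular, because no nonzero vector of $M^\perp=\ker\Sigma_0$ is supported in $K$.

By (4) and induction, the map $(F_J)_{J\subseteq K}\mapsto\sum_J\delta_J^JF_J$ sends $\prod_J\mathcal P^J_{N-|J|}$ onto $\mathcal P_N^K$. It is injective by Theorem 1 and (3), and it depends continuously on the nonsingular matrix $\Sigma_K$. Hence the components of a polynomial are polynomials whose coefficients are continuous in $\Sigma_K$.

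Choose a polynomial $q$ arbitrarily close to $A_K$ in $L^2(\mathcal N(0,(\Sigma_0)_K))$. By polynomial growth and dominated convergence, $\|A_K-q\|$ remains small as $\Sigma\to\Sigma_0$. Since $h_K$ stays bounded, inequality (1) in dimension $|K|$ shows that the components of $A_K-q$ are uniformly small, including at the limit. The densities $\phi_J$, for $J\subseteq K$, are uniformly bounded below on compact sets. The components of $A_K$ therefore converge locally in $L^2$ to those under $\mathcal N(0,(\Sigma_0)_K)$.

(ii) The free sets are $\emptyset$ and the singletons, so $\tau_M(x)=\tau(0)+\sum_j\mathrm{IG}_j(x_j)$. Theorem 2 gives the first bound. With common correlation $\rho$ and $|J|=k\ge2$,
$$
\det\Sigma_J=(1-\rho)^{k-1}\big(1+(k-1)\rho\big),\qquad
h_J=\frac{(1+(k-2)\rho)^k}{(1-\rho)(1+(k-1)\rho)^{k-1}}\asymp\frac1{1-\rho}. \tag{7}
$$
Substituting in (2) gives the second bound. ∎

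### A.3 Proof of Theorem 3

Set $\varepsilon^2=1-\rho$. Outside cell boundaries, $T$ is a linear combination of the functions
$$
O_{S,a}=\prod_{j\in S}\mathbf 1\{x_j>a_j\},
$$
where $a_j$ is a threshold on axis $j$. By linearity, it suffices to treat one such function, with $S\ne\emptyset$. Define
$$
t=\max_{j\in S}a_j,\qquad U=\{j\in S:a_j=t\},\qquad O_U=\prod_{j\in U}\mathbf 1\{x_j>t\}.
$$
The functions $O_{S,a}$ and $O_U$ have the same games $v_s$. These games are constant for $s\ne t$. At $s=t$, the Shapley value is $1/|U|$ on $U$ and zero elsewhere. The difference $O_{S,a}-O_U$ vanishes within a fixed distance of the diagonal, so its norm is $O(e^{-c/\varepsilon^2})$.

**Exact HFD.** By (1) and (7), all components of this difference tend to zero. It remains to treat $O_U$, and we may assume that $1\in U$. For $|J|\ge2$, sparsity and the boundedness of $h_{[p]}/h_J$ give
$$
\|O_U^{(J)}\|\le C\,\|O_U-\mathbf 1\{x_1>t\}\|\to0 .
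$$
The main effects vanish outside $U$. By exchangeability, those in $U$ are given by one function $\mu_\rho$. With $u=\mathbf 1\{\cdot>t\}-\mathbb P(X_1>t)$, we obtain $\sum_{j\in U}\mu_\rho(X_j)-u(X_1)\to0$ in $L^2$. Conditioning on $X_1$ gives
$$
\big(I+(|U|-1)P_\rho\big)\mu_\rho\to u,
$$
where $P_\rho$ multiplies the $k$-th Hermite coefficient by $\rho^k$. The inverse of the operator on the left has norm at most one and converges strongly to $I/|U|$. Thus $\mu_\rho\to u/|U|$, as required.

**Discretized HFD.** Call a cell *diagonal* if its closure meets the diagonal. Such a cell contains a cube of side $\varepsilon$ on which the density is at least $c\varepsilon^{1-p}$, so it has probability at least $c\varepsilon$. In any other cell, two coordinates are separated by a fixed gap, so the probability is $O(e^{-c/\varepsilon^2})$.

Call a family of cellwise constant functions, indexed by $\rho$, *negligible* if it is uniformly bounded and tends to zero on each diagonal cell. Such a family tends to zero in $L^2$. By Lemma 3 below, so do its discretized components. The difference $O_{S,a}-O_U$ is negligible, so it again suffices to treat $O_U$.

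We use induction on $|U|$, the case $|U|\le1$ being immediate. For $|U|\ge2$, let $\sigma=\prod_{j\in U}\operatorname{sign}(x_j-t)$. Define $z=\varepsilon\sigma/\mathbb P(X_U\in A)$ on each of the $2^{|U|}$ cells $A\subset\mathbb R^U$ touching $(t,\dots,t)$, and $z=0$ elsewhere. The signs cancel in each coordinate, so $z$ is a pure discretized interaction of $U$.

On the two adjacent cells where all signs agree, $z\to0$. For the others, write $X_j=\sqrt\rho\,Z_0+\varepsilon Z_j$ with independent standard normal variables, of density $\varphi$. If $A$ has positive signs on a nonempty set $S'\subsetneq U$, integrating over $Z_0$ and discarding nondiagonal cells gives
$$
\frac{\mathbb P(X_U\in A)}{\varepsilon}\to\lambda_{|S'|}=\varphi(t)\,\mathbb E\Big[\big(\min_{j\in S'}Z_j-\max_{j\in U\setminus S'}Z_j\big)_+\Big]>0 .
$$
Let $z_0$ equal $\sigma/\lambda_{|S'|}$ on the whole orthant with these signs, and zero where all signs agree. A diagonal cell with mixed signs must touch $(t,\dots,t)$, so $z-z_0$ is negligible. Since $\|z\|\to0$, all discretized components of $z_0$ tend to zero.

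The game of $z_0$ at $t$ is symmetric in $U$, ignores the other covariates, and vanishes on $\emptyset$ and $[p]$. Its Shapley values are therefore zero, and the other games of $z_0$ vanish. Thus the theorem holds for $z_0$. Finally, $z_0$ is a linear combination of the functions $O_{U'}$ with $U'\subseteq U$, and the coefficient of $O_U$ is $\sum_{S'}1/\lambda_{|S'|}>0$. The induction hypothesis gives the result for $O_U$. ∎

**Lemma 3.** The discretized components of a negligible family $g$ are negligible.

*Proof.* Let $\tilde Q_J$ be the discretized analogue of $Q_J$. Stewart (1989) shows that the orthogonal projections onto a fixed subspace of $\mathbb R^N$, for all inner products $\sum_i\omega_iu_iv_i$ with $\omega_i>0$, form a bounded set of matrices. Hence $\tilde Q_J$ is bounded in the supremum norm, uniformly in $\rho$.

It follows that $\tilde Q_J$ preserves negligibility. Indeed, split a negligible function of $x_J$ into its restrictions to diagonal and nondiagonal cells of $\mathbb R^J$. The first part tends to zero uniformly. The second is bounded and exponentially small in $L^2$, and so is its projection, which therefore tends to zero on diagonal cells.

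We now argue by downward induction on $J\neq\emptyset$. The family $g'=g-\sum_{K\supsetneq J}\tilde g^{(K)}$ is negligible, where $\tilde g^{(K)}$ denotes a discretized component. For a vertex $a$ of the partition of $\mathbb R^J$, let $c_a$ be the mixed difference of $g'$ over the $2^{|J|}$ cells around $a$. It equals the mixed difference of $\tilde g^{(J)}$, and does not depend on the other coordinates. Expanding $\tilde g^{(J)}$ in the functions $O_{S,a}$ with $S\subseteq J$ gives
$$
\tilde g^{(J)}=\sum_ac_a\,\tilde Q_JO_{J,a}.
$$
All the $c_a$ are bounded. If $a$ is on the diagonal, then $c_a$ can be computed on diagonal cells, so $c_a\to0$. Otherwise $a_k<a_j$ for some $j,k\in J$. In that case, replacing the factor $\mathbf 1\{x_k>a_k\}$ of $O_{J,a}$ by $-\mathbf 1\{x_k\le a_k\}$ leaves its projection unchanged, and produces a function that vanishes on diagonal cells. Every term is therefore negligible. Finally, $\tilde g^{(\emptyset)}=\mathbb E[g(X)]\to0$. ∎

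### A.4 Proof of Theorem 4

Let $M$ be the range of $\Sigma_0$, so that $\eta^2=(p-r)\varepsilon^2$.

**Part (i).** We have $\theta_{j,[p]}\le\varepsilon^{-2}$ and $\det\Sigma\le p^r\varepsilon^{2(p-r)}$. Hence $h_{[p]}\le p^r\varepsilon^{-2r}$, and (1) gives the upper bound.

For the lower bound, take $g(x)=\sin^r(w^\top x)$. Since $w^\top X\sim\mathcal N(0,\varepsilon^2|w|^2)$, we have $\|g\|\le C\varepsilon^r$. Let $B$ be a free set of size $r$, and write $x^B=\prod_{j\in B}x_j$. On $M$, the derivative $\partial_Bg$ equals the constant $\beta=r!\prod_{j\in B}w_j\ne0$. Algorithm 1 gives $A_B=\beta x^B$, so $g_M^{(B)}=\beta Q_Bx^B$ by sparsity. Moreover,
$$
\langle Q_Bx^B,\delta_B^B1\rangle=\langle x^B,\delta_B^B1\rangle=1 .
$$
The norm $\|\delta_B^B1\|$ stays bounded, because $(\Sigma_0)_B$ is nonsingular. Thus $\|g_M^{(B)}\|$ is bounded away from zero. By Theorem 2, so is $\|g^{(B)}\|$ for small $\varepsilon$.

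**Part (ii), necessity.** Suppose that $n\varepsilon_n^{2r}$ is bounded along a subsequence, so that $\varepsilon_n\to0$ along it. Take $m_0=0$ and compare $\tau=0$ with $\tau=\alpha g$, where the constant $\alpha>0$ is small enough for Specification 2. The Kullback–Leibler divergence between the two sample distributions is $n\alpha^2\|g\|^2/4$, which is bounded. The $B$-components are separated by a fixed distance. Every test has a sum of error probabilities of at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Chapter 2). Applying this to the test that selects the component nearer to $\hat\tau_B$ shows that the risk is bounded away from zero.

**Part (ii), sufficiency.** For $N\ge p$, let $(q_k)$ be an orthonormal basis of $\mathcal P_N^{[p]}$, and let $\Pi_N$ be the orthogonal projection onto this space. Define
$$
\hat\tau=\sum_k\hat c_kq_k,\qquad\hat c_k=\frac2n\sum_{i=1}^n(2W_i-1)\,Y_i\,q_k(\mathbf X_i),
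$$
where $\mathbf X_i$ is the $i$-th observed covariate vector. Each $\hat c_k$ is unbiased for $\langle\tau,q_k\rangle$, with variance at most $20/n$. Hence $\mathbb E\|\hat\tau-\Pi_N\tau\|^2\le20\binom{N+p}{p}/n$.

The Hermite expansion gives $\partial_K\Pi_N\tau=\Pi_{N-|K|}\partial_K\tau$ and
$$
\|u-\Pi_ku\|^2\le\frac{\mathbb E[\nabla u(X)^\top\Sigma\,\nabla u(X)]}{k+1}.
$$
Taking $u=\partial_K\tau$ yields $\|\partial_K(\tau-\Pi_N\tau)\|^2\le p^2/(N-p+1)$ for all $K$. We apply (1) to $\hat\tau-\Pi_N\tau$ and (2) to $\tau-\Pi_N\tau$, and obtain
$$
\mathbb E\sum_J\|\hat\tau^{(J)}-\tau^{(J)}\|^2\le C\binom{N+p}{p}\frac1{n\varepsilon_n^{2r}}+\frac{C}{N-p+1}.
$$
If $n\varepsilon_n^{2r}\to\infty$, this tends to zero when $N\to\infty$ slowly enough. The same bound without the factor $\varepsilon_n^{-2r}$ holds for $\mathbb E\|\hat\tau-\tau\|^2$, which proves the last statement of (ii).

**Part (iii).** The upper bounds are unchanged. By Lemma 4 below, both lower bounds apply with $\{1\}$ in place of $B$. ∎

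**Lemma 4.** For every $r\ge1$, there is a matrix $\Sigma_0$ as in Specification 1, with $p=r+1$, such that $g=\sin^r(w^\top x)$ satisfies $\liminf_{\varepsilon\to0}\|g^{(1)}\|>0$.

*Proof.* For $r=1$, take $B=\{1\}$ above. Let $r\ge2$ and $E=\{2,\dots,p\}$. Let $Z$ be standard normal, and let $(U_k)_{k\in E}$ be an independent standard Gaussian vector in the hyperplane $\sum_ku_k=0$. For $\lambda>0$, let $\Sigma_0$ be the correlation matrix of
$$
X^0_1=Z,\qquad X^0_k=\lambda U_k-Z/r\quad(k\in E).
$$
Rescaling the coordinates does not affect the HFD, so we compute in these unstandardized coordinates. With $\ell=\sum_jx_j$, we have $M=\{\ell=0\}$, every proper subset of $[p]$ is free, and we take $g=\sin^r\ell$. Definition 2 gives $g_M=\ell^r$. By the proof of Corollary 1(i), the limiting decomposition has the form
$$
\ell^r=\sum_{K\subsetneq[p]}\delta_K^KF_K,
$$
where the $F_K$ are polynomials and the operators are those of $X^0_K$. We must show that $F_{\{1\}}\ne0$ for some $\lambda$.

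The map $\mathcal GF(x)=\mathbb E[F(x+X^0)]$ is a bijection on the polynomials in $x_K$, commutes with derivatives, and fixes $\ell^r$. Gaussian integration by parts gives $\mathcal G\delta_j^KF=\theta_{j,K}\,e_{j,K}\,\mathcal GF$, where
$$
e_{j,K}(x)=x_j-\mathbb E[X_j^0\mid X^0_{K\setminus j}=x_{K\setminus j}].
$$
Applying $\mathcal G$ and keeping the terms of degree $r$, we get
$$
\ell^r=\sum_{\emptyset\ne K\subsetneq[p]}P_K(x_K)\,e_K,\qquad e_K=\prod_{j\in K}e_{j,K}, \tag{8}
$$
with $P_K$ homogeneous of degree $r-|K|$. The term $K=\{1\}$ is $b_\lambda x_1^r$, and it suffices to show that $b_\lambda\ne0$.

Let $e^U_{j,K}$ denote the residual forms of $U$. As $\lambda\to\infty$, the forms $e_{j,K}$ have the following limits.

- If $K\subsetneq E$, then $e_{j,K}\to e^U_{j,K}$.
- If $K=E$, then $e_{j,K}\to\sum_{k\in E}x_k$.
- If $K=K'\cup\{1\}$ with $K'\subsetneq E$, then $e_{1,K}\to x_1$, and $e_{j,K}=e^U_{j,K'}\big((x_k+x_1/r)_{k\in K'}\big)$ for $j\in K'$.

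For these limiting forms, $\partial_K(P_Ke_K)=0$ implies $P_K=0$. In the first case, the map $\mathcal G$ of the nonsingular vector $U_K$ turns the equation into $\partial_K\delta_K^KF=0$, which forces $F=0$ by adjointness and (3). In the second case, $P_K$ is constant and $\partial_Ee_E=r!$. In the third case, the coefficient of the lowest power of $x_1$ reduces the claim to the first case for $K'$, and the claim is immediate if $K'=\emptyset$.

Applying $\partial_K$ for a maximal $K$ with $P_K\neq0$ now shows that the limiting linear map $(P_K)\mapsto\sum_KP_Ke_K$ is injective. The solutions of (8) therefore converge as $\lambda\to\infty$.

Evaluate the limiting identity at $(1,-1/r,\dots,-1/r)$ and at $(0,-1/r,\dots,-1/r)$. The terms with $1\notin K$ agree at the two points, and the terms with $K\supsetneq\{1\}$ vanish at both. Subtracting gives $b_\lambda\to-(-1)^r$. Thus $b_\lambda\ne0$ for all sufficiently large $\lambda$. ∎
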